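# A Single-Exponential Algorithm for Learning Rotations without Correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the computational complexity of learning the rotation between two point-clouds in $n$-dimensional Euclidean space when the pairing of the points is unknown. For clouds of $N$ points with $b$-bit integer coordinates, a deterministic algorithm is given that finds such a rotation, or reports that none exists, in time $2^{O(n)}N^2b^{O(1)}$. The same method solves the lattice isomorphism problem in deterministic time $2^{O(n)}$ times a polynomial in the input length, improving on the $n^{O(n)}$ bound of Haviv and Regev. Both results rest on a geometric theorem: every lattice of rank $n$ determines, in a way that commutes with rotations, a family of $2^{O(n)}$ subspaces containing a complete flag.

## 1 Introduction

Recovering the rotation that relates two sets of points is a basic task in computer vision, crystallography and the geometry of numbers. The problem has two versions, according to whether the correspondence between the points is given. With correspondences, it is the orthogonal Procrustes problem [17], and Arora and Sethares [2] analysed a stable online update for it that works in every dimension. Their application to registration still needs a supply of corresponding pairs. Methods such as iterative closest point [6] guess these pairs and guarantee only local convergence. This paper treats the version without correspondences, in arbitrary dimension.

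The difficulty of this version grows quickly with the dimension. For real coordinates, it takes time $O(N\log N)$ when $n\le 4$ [1, 13], and Brass and Knauer [7] obtained $O(N^{\lceil n/3\rceil}\log N)$ for fixed $n$. For inputs of finite precision, Evdokimov and Ponomarenko [9] removed the dimension from the exponent of $N$ at the price of a factor $2^{O(n^4)}$. Arvind and Rattan [3] lowered that factor to $n^{O(n)}$ for rational coordinates by passing to the lattices generated by the clouds.

Deciding whether two lattices differ by an orthogonal map is the lattice isomorphism problem. It has long been studied in computational number theory [16] and is now also a basis for cryptography [8]. Haviv and Regev [10] solved it in time $n^{O(n)}$. Single-exponential algorithms are known for special cases, such as rotations of $\mathbb Z^n$ [5]. To the best of my knowledge, none was known for general lattices or general point-clouds.

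The bound $n^{O(n)}$ is a natural barrier. The lattice $\mathbb Z^n$ has $2^nn!$ symmetries, so any list of candidate bases that respects symmetry is at least that long. Babai's graph isomorphism algorithm [4] does not remove the barrier, since its bound on $2^{O(n)}$ lattice vectors is $2^{n^{O(1)}}$.

The first contribution of this paper is to show that subspaces can replace bases. Every lattice has a symmetry-respecting family of only $2^{O(n)}$ subspaces that contains a complete flag (Theorem 3.4). For $\mathbb Z^n$, one may think of the $2^n$ coordinate subspaces. The second contribution is to use this family to solve lattice isomorphism (Theorem 4.2) and point-cloud registration (Theorem 4.3) in single-exponential time. The proofs do not use the classification of finite simple groups.

Several ingredients come from earlier work. Passing from a cloud to its lattice follows [3], and splitting a lattice along its shortest vectors follows [10]. The dynamic programs over cosets are modelled on Luks's algorithms for coset intersection and hypergraph isomorphism [14], with subspaces in place of subsets. The bounds on spherical codes in Lemma 3.1 are of a known type. The new ingredient is the family of subspaces.

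Finally, the results concern exact matching of rational data. They make no claim about noisy clouds or arbitrary real coordinates, and the algorithms use exponential space.

## 2 Registration Algorithm

Let $D_1,D_2\subset\mathbb Z^n$ be sets of $N$ points each, with coordinates of at most $b$ bits. Rational coordinates are handled by clearing denominators, and an unknown translation by first moving both centroids to the origin. The objective is to find the orthogonal matrices $R$ with $RD_1=D_2$.

Any such $R$ maps the lattice generated by $D_1$ onto the lattice generated by $D_2$. The algorithm first builds a family of subspaces for each lattice. It uses these families to find all isometries between the lattices, and then to select the isometries that match the clouds.

A *lattice* here is a finitely generated subgroup of some $\mathbb Q^m$. Its *rank* is the dimension of its real span. An *isometry* from $L$ to $L'$ is a linear isometry between their spans that maps $L$ onto $L'$. The isometries of $L$ to itself form a finite group $\mathrm{Aut}(L)$. Write $P_E$ for the orthogonal projection onto $E$, and "poly" for a fixed polynomial in the input length.

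Three published results are used.

* **(T1)** For a lattice of rank $n$, all shortest nonzero vectors, and a lattice vector closest to a given rational target, can be found deterministically in time $2^{O(n)}\mathrm{poly}$ [15].
* **(T2)** Hermite normal forms can be computed in polynomial time [12]. Hence so can bases of a lattice given by generators, of its intersection with a rational subspace, and of its projection onto such a subspace.
* **(T3)** For a permutation group on $m$ points given by generators, the following can be found deterministically in polynomial time: an element mapping one given point to another, if there is one; generators of a point stabilizer; and a generating set of size at most $m^2$ [18].

A *complete flag* of an $n$-dimensional space is a chain $H_0\subset H_1\subset\dots\subset H_n$ with $\dim H_j=j$. A *step* of a family $\mathcal F$ of subspaces is a pair $(H,u)$, where $u$ is a unit vector orthogonal to $H$ and both $H$ and $H+\mathbb Ru$ belong to $\mathcal F$.

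The family $\mathcal F(L)$ is defined by recursion on the rank $n$ of $L$. Let $V$ be the span of $L$ and let $X$ be its set of shortest nonzero vectors. For a nonempty $Z\subseteq X$, use the following terms.

* The number $\dim Z$ is the dimension of the *affine* hull of $Z$. The set $Z$ is *thick* if $\dim Z\ge n/4$, and *thin* otherwise. The notation $\operatorname{span}Z$ always means the linear span.
* The *slices* of $Z$ over a subspace $E$ are the classes of points of $Z$ having the same projection onto $E$.
* The *balls* of $Z$ are the sets $Z(y,r)=\{x\in Z:\|x-y\|<r\}$, with $y\in Z$ and $r>0$.

Radii that give the same balls at every centre are identified, so there are at most $|Z|^2$ radii. Closed balls are also balls in this sense.

A *state* is a pair $(E,Y)$, where $E\subseteq V$ is a subspace and $Y$ is a slice of $X$ over $E$. It is *live* if $\dim E\le n/10$ and $Y$ is thick. A *move* from a live state chooses a nonempty set $S\subseteq Y$, a radius $r$, and a slice $Y'$ of $Y$ over

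$$E'=E+\sum_{y\in S}\operatorname{span}Y(y,r). \tag{1}$$

The move leads to the state $(E',Y')$ and has *weight*

$$|Y|^5\binom{|Y|}{|S|}. \tag{2}$$

A *run* is a sequence of moves starting from $(0,X)$. Its weight is the product of the weights of its moves.

Each move *proposes* subspaces along which to split the lattice.

**(a)** If $n/10<\dim E'\le 3n/4$, it proposes $E'$.

**(b)** If $\dim E'\le n/10$, it proposes every subspace with dimension in $[n/4,3n/4]$ that has the form

$$\operatorname{span}\{x\in Z:\ P_Hx=P_Hz,\ \langle x-z,u\rangle\le0\}, \tag{3}$$

where $Z$ is a ball of $Y$, $z\in Z$, and $(H,u)$ is a step of $\mathcal F(L\cap E')$.

For $n\ge2$, define the set of splits $\mathcal S(L)$ as follows.

* If $X$ does not span $V$, the only split is $\operatorname{span}X$.
* If $X$ spans $V$ and $n<20$, the splits are the lines spanned by vectors of $X$.
* Otherwise, the splits are all subspaces proposed in runs of weight at most $2^{an}$. Here $a$ is the absolute constant of Lemma 3.3.

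Set $\mathcal F(L)=\{0,V\}$ for $n\le1$. For $n\ge2$, set

$$\mathcal F(L)=\bigcup_{E\in\mathcal S(L)}\Big(\mathcal F(L\cap E)\ \cup\ \{E+H:H\in\mathcal F(P_{E^\perp}L)\}\Big). \tag{4}$$

Every split, and every subspace $E'$ in eqn. (1), is spanned by vectors of $X$. All recursive calls are on lattices of smaller rank.

## 3 Computational complexity of the subspace family

The main task is to show that some run of weight $2^{O(n)}$ proposes a split. For the analysis, scale lengths so that $X$ consists of unit vectors. Distinct points of $X$ are then at distance at least $1$, because their difference lies in $L$. A set $Z\subseteq X$ lies in a ball of radius $1$ within its affine hull. Comparing volumes gives

$$|Z|\le 3^{\dim Z}. \tag{5}$$

Let $M(n,c)$ be the largest number of unit vectors in $\mathbb R^n$ with pairwise inner products at most $c$. The same volume argument gives $M(n,1/2)\le3^n$.

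The next lemma bounds $M(n,c)$ for small $c$. No novelty is claimed for it. Part (ii) is a weak bound of Kabatiansky–Levenshtein type [11], proved through Welch's inequality [19]. I recall the threshold and the argument in part (i) from work of I. Balla on spherical codes.

**Lemma 3.1.** *Let $K=\lceil(4n)^{2/3}\rceil$. Then* (i) *$M(n,1/K)\le6n$, and* (ii) *$\prod_{k=2}^KM(n,1/k)\le2^{O(n)}$.*

*Proof.* Let $u_1,\dots,u_m$ be unit vectors with $g_{ij}=\langle u_i,u_j\rangle\le c$ for $i\ne j$, where $0<c<1$. Put $w_{ij}=\max(-g_{ij},0)$.

For $l\ge1$, the matrix $(g_{ij}^l)$ is positive semidefinite, has trace $m$, and has rank at most $d_l=\binom{n+l-1}{l}$. The sum of its squared entries is therefore at least $m^2/d_l$. Also, the entries of $(g_{ij}^{2l-1})$ have nonnegative sum. Thus

$$\sum_{i,j}g_{ij}^{2l}\ge\frac{m^2}{d_l},\qquad \sum_{i,j}w_{ij}^{2l-1}\le m+m^2c^{2l-1}. \tag{6}$$

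For (i), fix $i$ and put $s=\sum_jw_{ij}^2$, $t=\sum_jw_{ij}$ and $z=\sum_jw_{ij}u_j$. Then

$$s^2=\langle z,u_i\rangle^2\le\|z\|^2\le s+ct^2,$$

so $s\le1+\sqrt c\,t$. Summing over $i$ and using eqn. (6) with $l=1$ gives

$$\frac{m^2}{n}\le m+m^2c^2+\sum_{i,j}w_{ij}^2\le 2m+m^2c^2+\sqrt c\,(m+m^2c)\le3m+2m^2c^{3/2}.$$

For $c=1/K$ we have $c^{3/2}\le1/(4n)$, and hence $m\le6n$.

For (ii), the inequality $w_{ij}^{2l}\le w_{ij}^{2l-1}$ and eqn. (6) give

$$m^2/d_l\le2m+2m^2c^{2l-1}.$$

So $m\le4d_l$ whenever $d_lc^{2l-1}\le1/4$. Take $c=1/k$ with $k\ge5$, and $l=\lceil8n/k^2+\log_2(4k)\rceil$. Then

$$d_l\le\big(e(1+n/l)\big)^l\le\big(e(1+k^2/8)\big)^l\le(k^2/2)^l,$$

and $d_lc^{2l-1}\le k2^{-l}\le1/4$. Consequently

$$\log M(n,1/k)=O\!\left(\frac{n\log k}{k^2}+\log^2k\right).$$

These terms sum to $O(n+K\log^2K)=O(n)$. The three factors with $k\le4$ are each at most $3^n$. □

The next lemma explains rule (b). If slicing breaks a thick set entirely into thin pieces, then a balanced subspace has a short description.

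**Lemma 3.2.** *Let $n\ge4$. Suppose that $Z\subseteq X$ is thick and that all its slices over $E'$ are thin. If $\mathcal F(L\cap E')$ contains a complete flag of $E'$, then some subspace of the form (3) has dimension in $[n/4,3n/4]$.*

*Proof.* Let $H_0\subset\dots\subset H_m=E'$ be the flag. Take the largest $j$ for which $Z$ has a thick slice $Z_0$ over $H_j$. Such a $j$ exists because $Z$ is thick, and $j<m$ by assumption. Write $H_{j+1}=H_j+\mathbb Ru$, with $u$ a unit vector orthogonal to $H_j$.

The slices of $Z_0$ over $H_{j+1}$ are thin, so each has a linear span of dimension less than $n/4+1$. Add them one at a time, in increasing order of $\langle x,u\rangle$. Stop when the span of their union first has dimension at least $n/4$. That dimension is less than $n/2+1\le3n/4$. The span has the form (3), with $H=H_j$ and $z$ in the last slice added. □

**Lemma 3.3.** *There is an absolute integer constant $a$ with the following property. Suppose that $n\ge20$, that $X$ spans $V$, and that the family of every lattice of smaller rank contains a complete flag. Then some run of weight at most $2^{an}$ proposes a subspace.*

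*Proof.* First observe the following consequence of rules (a) and (b) and Lemma 3.2.

> $(*)$ In a live state $(E,Y)$, choose $S$ and $r$ so that $\dim E'\le3n/4$. Let $Z$ be a thick ball of $Y$ that is a union of slices of $Y$ over $E'$. Then either the move proposes a subspace, or $Y'\subseteq Z$ can be chosen so that $(E',Y')$ is live.

We build a run in three stages and stop as soon as a move proposes a subspace. It suffices to show that each stage has weight $2^{O(n)}$ and that the run stops.

*Stage 1.* Index the states from $2$, starting with $(E_2,Y_2)=(0,X)$. For a live state $(E_k,Y_k)$, let $r_k$ be the least radius for which some closed ball

$$Z_k=\{x\in Y_k:\|x-y_k\|\le r_k\},\qquad y_k\in Y_k,$$

is thick. All open balls $Y_k(x,r_k)$ are then thin. Let $f_k<n/4$ be their largest affine dimension, attained at $x_k$.

For $k=2,\dots,K-1$, make the move with $S=\{x_k,y_k\}$ and $r=r_k$. It satisfies

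$$\dim E_{k+1}\le n/10+2(n/4+1)\le3n/4.$$

Since $y_k\in E_{k+1}$, the quantity $\|x-y_k\|^2=2-2\langle x,y_k\rangle$ is constant on slices over $E_{k+1}$. Thus $(*)$ applies with $Z=Z_k$.

Unless the run stops, we obtain a live state with $Y_{k+1}\subseteq Z_k$. This thick slice cannot lie in the thin ball $Y_k(y_k,r_k)$. All its points are therefore at distance exactly $r_k$ from $y_k$.

Differences of points of $Y_k$ are orthogonal to $E_k$. Applying this to the ball centred at $x_k$ gives

$$f_k\le\dim E_{k+1}-\dim E_k,\qquad\text{so}\qquad\sum_kf_k\le n, \tag{7}$$

where the sum runs over the moves made.

Let $v_k$ be the common projection of $Y_k$ onto $E_k$. The set $Y_k$ lies on a sphere with centre $v_k$ and radius $\rho_k=\sqrt{1-\|v_k\|^2}>0$. Put

$$c_k=1-\frac{r_k^2}{2\rho_k^2}.$$

If $x,x'\in Y_k$ are at distance at least $r_k$, then the unit vectors $(x-v_k)/\rho_k$ and $(x'-v_k)/\rho_k$ have inner product at most $c_k$.

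We claim that $c_k\le1/k$. This holds for $k=2$, since $r_2\ge1$ and $\rho_2=1$. For the induction step, consider the unit vector $q=(y_k-v_k)/\rho_k$, which lies in $E_{k+1}\cap E_k^\perp$. Every $x\in Y_{k+1}$ satisfies $\langle x,q\rangle=c_k\rho_k$. Hence

$$0<\rho_{k+1}^2\le\rho_k^2(1-c_k^2).$$

Also $r_{k+1}\ge r_k$, because $Y_{k+1}\subseteq Y_k$. Therefore

$$1-c_{k+1}\ge\frac{1-c_k}{1-c_k^2}=\frac1{1+c_k}\ge\frac{k}{k+1},$$

which proves the claim.

A maximal subset of $Y_k$ with mutual distances at least $r_k$ thus has at most $M(n,1/k)$ points. The open balls of radius $r_k$ around these points cover $Y_k$. By eqn. (5),

$$|Y_k|\le M(n,1/k)\,3^{f_k}. \tag{8}$$

The move from state $k$ has weight at most $|Y_k|^7$. By eqns. (7) and (8) and Lemma 3.1(ii), the stage has weight $2^{O(n)}$.

*Stage 2.* From now on fix $r=r_K$. For the current live state $(E,Y)$, which has $Y\subseteq Y_K$, let

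$$f=\max_{x\in Y}\dim Y(x,r)<n/4.$$

The covering argument above and Lemma 3.1(i) give

$$|Y|\le6n\,3^f. \tag{9}$$

While $f\ge1$, make the following move. Starting from $E$, repeatedly add the span of a ball $Y(x,r)$ that raises the dimension by at least $f/2$. Stop when there is no such ball or when the dimension exceeds $n/10$. Let $S$ be the set of centres used. It is nonempty, because a ball of affine dimension $f$ raises $\dim E$ by at least $f$.

We have $\dim E'\le n/10+n/4+1\le3n/4$, so $(*)$ applies with $Z=Y$. Suppose the run continues. Then $\dim E'\le n/10$, and so every $\operatorname{span}Y(x,r)$ has dimension less than $f/2$ modulo $E'$. Differences of points of $Y'(x,r)$ lie in that span and are orthogonal to $E'$. The new value of $f$ is therefore less than $f/2$.

To bound the weight, put $s=|S|$ and $h=\dim E'-\dim E$. Then $sf\le2h\le2n$. By eqn. (9), the weight of the move is at most

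$$(6n3^f)^5\left(\frac{6en3^f}{s}\right)^s\le(6n)^5\,3^{12h}\,(3ef)^{2n/f}.$$

The last inequality uses that $(6en/s)^s$ increases for $0<s\le6n$.

The stage has $O(\log n)$ moves, and the values of $h$ sum to at most $n$. The values of $f$ are positive integers that at least halve each time, so the terms $\log(3ef)/f$ have a bounded sum. Hence this stage also has weight $2^{O(n)}$.

*Stage 3.* If the run has not stopped, it has reached a live state with $f=0$. By eqn. (9), $|Y|\le6n$, and all balls of radius $r$ are single points. Since $Y$ is thick and $\dim E\le n/10$, some nonempty $S\subseteq Y$ satisfies

$$\dim(E+\operatorname{span}S)=\lceil n/4\rceil.$$

The move with this $S$ has weight at most $(6n)^52^{6n}$. It proposes a subspace by rule (a). □

**Theorem 3.4.** *For every lattice $L$ of rank $n$, the family $\mathcal F(L)$ consists of $2^{O(n)}$ subspaces spanned by lattice vectors and contains a complete flag. It satisfies $\mathcal F(gL)=g\mathcal F(L)$ for every isometry $g$. It can be computed deterministically in time $2^{O(n)}\mathrm{poly}$.*

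*Proof.* The construction uses only the linear structure and inner products, and it takes all permitted choices. By induction, it commutes with isometries and produces subspaces spanned by lattice vectors.

The existence of a flag also follows by induction. The set $\mathcal S(L)$ is nonempty, by definition or by Lemma 3.3. For any split $E$, eqn. (4) joins a flag for $L\cap E$ to a flag for $P_{E^\perp}L$.

Next count the runs. From a live state there are at most $\binom{|Y|}{s}|Y|^3$ moves with $|S|=s$. By eqn. (2), the reciprocal weights of all moves from that state sum to at most $1/|Y|\le1/2$. The reciprocal weights of all runs therefore sum to at most $2$. Hence at most $2\cdot2^{an}$ runs have weight at most $2^{an}$. A depth-first search lists them by trying only those sizes $s$ that keep the weight within this bound.

Store families as lists, with repetitions allowed. Let $T(x)$ bound the number of basic operations, and thus also the list length, for ranks at most $x$. A basic operation is a polynomial-time computation on vectors or subspaces. A call to (T1) counts as $2^{O(n)}$ operations, and $|X|\le3^n$.

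For some absolute constant $a'$, the case in which $X$ does not span costs at most

$$2^{a'n}+4T(n-1).$$

In the spanning case with $n\ge20$, a split from rule (a) has both dimension and codimension at most $9n/10$. A split from rule (b) has both at most $3n/4$. The family used in rule (b) has at most $2T(n/10)^2$ steps. This case therefore costs at most

$$2^{a'n}\Big(T(9n/10)+T(n/10)^2\,T(3n/4)\Big).$$

Since $2/10+3/4=19/20<1$, induction gives $T(n)\le2^{Cn}$ for $n\ge1$, provided $C\ge20(a'+1)$ is large enough to cover the ranks below $20$.

It remains to bound the bit lengths. Scale the input lattice $L_0$ into $\mathbb Z^m$, and let $\Lambda\ge1$ bound the lengths of its basis vectors. Every lattice in the recursion has the form $L=P_{H^\perp}(L_0\cap H')$, with $H\subseteq H'$. We claim two properties:

* The span of $L$ is spanned by vectors of $L$ of length at most $\Lambda$.
* $\det(L_0\cap W)\le\Lambda^{\dim W}$ for $W=H,H'$, where $\det$ denotes covolume.

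Both hold initially. If $E$ is spanned by shortest vectors of $L$, then $L\cap E$ and $P_{E^\perp}L$ inherit the first property. By Hadamard's inequality,

$$\det(L_0\cap(H+E))=\det(L_0\cap H)\det(L\cap E)\le\Lambda^{\dim H+\dim E},$$

so they also inherit the second.

By the Cauchy–Binet formula, the maximal minors of a basis of $L_0\cap W$ are integers of absolute value at most $\Lambda^n$. The entries of the reduced echelon basis of $W$ are ratios of these minors, so they have polynomial length. Store subspaces in this form, and recompute each lattice from $L_0,H,H'$ by (T2). All basic operations then have inputs of polynomial length. □

## 4 Recovery of the rotation

The rotation is now recovered one dimension at a time along a flag. There may be too many partial solutions to list, but those with the same image subspace can be stored together.

Call a set of isometries a *coset* if it is closed under $(g,h,k)\mapsto gh^{-1}k$. A nonempty coset has the form $g\Delta$ for a group $\Delta$, and is stored as $g$ together with generators of $\Delta$. The smallest coset containing $g_1\Delta_1,\dots,g_s\Delta_s$ is

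$$g_1\langle\Delta_i,\ g_1^{-1}g_i:1\le i\le s\rangle.$$

Call this operation *merging*. If the union is itself a coset, merging returns exactly the union.

Let $U(L)$ be the set of unit vectors occurring in steps of $\mathcal F(L)$. Each is stored as a primitive integer vector with the same direction. Inner products are compared through their signs and squares.

By Theorem 3.4, $U(L)$ has $2^{O(n)}$ elements, contains a basis, and is preserved by $\Gamma=\mathrm{Aut}(L)$. Thus $\Gamma$ acts faithfully on $U(L)$, and $\Gamma\times\Gamma$ acts faithfully on two copies of it. By (T3), the following operations in these groups take time $2^{O(n)}\mathrm{poly}$:

* imposing a condition $gu=u'$ on a coset;
* merging $2^{O(n)}$ cosets and shortening the resulting list of generators.

Matrices of lattice isometries have polynomial length, since they map basis vectors to lattice vectors of the same norm.

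Throughout this section, fix a complete flag $H_0\subset\dots\subset H_n$ in $\mathcal F(L)$, with steps $(H_j,u_{j+1})$.

**Lemma 4.1.** *Given cosets $C_1,C_2\subseteq\Gamma$ and rational vectors $t,t'$ in the span of $L$, the coset $\{g\in C_1\cap C_2:gt=t'\}$ can be computed in time $2^{O(n)}\mathrm{poly}$.*

*Proof.* For $H\in\mathcal F(L)$ of dimension $j$, define

$$A_j(H)=\{(g,h)\in C_1\times C_2:\ gH_j=H,\ \ g=h\text{ on }H_j,\ \ gP_{H_j}t=P_Ht'\}.$$

This set is a coset in $\Gamma\times\Gamma$, and $A_0(0)=C_1\times C_2$.

Every $g\in\Gamma$ maps the step $(H_j,u_{j+1})$ to a step of $\mathcal F(L)$. Therefore

$$A_{j+1}(H')=\bigcup_{(H,u)}\{(g,h)\in A_j(H):gu_{j+1}=hu_{j+1}=u\},$$

where the union is over the steps with $H+\mathbb Ru=H'$ and $\langle t',u\rangle=\langle t,u_{j+1}\rangle$.

Each term is obtained by imposing two conditions, and the union by merging. There are $2^{O(n)}$ terms in all. The required coset is the projection of $A_n(H_n)$ onto its first factor. □

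**Theorem 4.2.** *Given lattices $L,L'$ of rank $n$, the coset of all isometries from $L$ to $L'$ can be computed deterministically in time $2^{O(n)}\mathrm{poly}$.*

*Proof.* For each $H\in\mathcal F(L')$ of dimension $j$, we compute a possibly empty coset $I_j(H)$ with two properties.

1. Its elements are isometries from $L\cap H_j$ to $L'\cap H$.
2. It contains the restriction of every isometry $g:L\to L'$ with $gH_j=H$.

For $j=0$, take the trivial map. For $j=n$, the two properties identify the coset as the answer.

Call $w$ a *completion* if

$$L\cap H_{j+1}=(L\cap H_j)+\mathbb Zw.$$

The completions form two translates of $L\cap H_j$, and hence $2^{j+1}$ classes modulo $2(L\cap H_j)$. No class contains two shortest completions, since their midpoint would be a shorter completion. Thus $2^{j+1}$ closest-vector computations find all shortest completions. Fix one of them, $w$.

For each step $(H,u)$ of $\mathcal F(L')$ with $\dim H=j$, put $H'=H+\mathbb Ru$. In the same way, list the shortest completions $w'$ of $L'\cap H$ in $L'\cap H'$. For each one with $\|w'\|=\|w\|$, compute

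$$\{g\in I_j(H):gP_{H_j}w=P_Hw'\}. \tag{10}$$

If $I_j(H)$ is nonempty, composing it with the inverse of one of its elements gives a subgroup of $\mathrm{Aut}(L\cap H_j)$. So eqn. (10) is computed by Lemma 4.1, applied to the lattice $L\cap H_j$ and its own family.

Extend the maps in eqn. (10) by $w\mapsto w'$. The extensions preserve inner products, because $\|w'\|=\|w\|$ and, for $v\in H_j$,

$$\langle gv,w'\rangle=\langle gv,gP_{H_j}w\rangle=\langle v,w\rangle.$$

They form a coset of isometries from $L\cap H_{j+1}$ to $L'\cap H'$. Define $I_{j+1}(H')$ by merging all the cosets obtained for $H'$, working in $\mathrm{Aut}(L\cap H_{j+1})$. Merging preserves property 1.

For property 2, let $g:L\to L'$ be an isometry. By Theorem 3.4, $(gH_j,gu_{j+1})$ is a step of $\mathcal F(L')$. The vector $gw$ is a shortest completion for that step. Hence the restriction of $g$ to $H_{j+1}$ is among the extensions.

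There are $2^{O(n)}$ choices of $j,H,u,w'$, which gives the running time. □

**Theorem 4.3.** *Given $D_1,D_2\subset\mathbb Z^n$, each with $N$ points and $b$-bit coordinates, the coset of all linear isometries between their spans that map $D_1$ onto $D_2$ can be computed deterministically in time $2^{O(n)}N^2b^{O(1)}$. Within the same time, one can find $R\in\mathrm{SO}(n)$ with $RD_1=D_2$, or determine that none exists.*

*Proof.* Let $L,L'$ be the lattices generated by $D_1,D_2$. Inserting the points one at a time and applying (T2) gives bases of length $(nb)^{O(1)}$ in time $N(nb)^{O(1)}$.

If the ranks differ, or Theorem 4.2 finds no isometry, there is no solution. Otherwise, let $d\le n$ be the common rank and let $g_0\Gamma$ be the coset found, where $\Gamma=\mathrm{Aut}(L)$. Put $D=g_0^{-1}D_2$. It remains to compute $\{g\in\Gamma:gD_1=D\}$.

Use the flag $H_0\subset\dots\subset H_d$ of $L$. For $H\in\mathcal F(L)$ of dimension $j$, a slice $Y$ of $D_1$ over $H_j$, and a slice $Y'$ of $D$ over $H$, define the coset

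$$B_j(Y,H,Y')=\{g\in\Gamma:gH_j=H,\ gY=Y'\}.$$

Compute these cosets in decreasing order of $j$. For $j=d$, the slices are single points, so Lemma 4.1 applies.

For $j<d$, separate the elements according to $u=gu_{j+1}$. The pair $(H,u)$ must be a step of $\mathcal F(L)$. For each such step, put

$$Y_s=\{x\in Y:\langle x,u_{j+1}\rangle=s\},\qquad Y'_s=\{y\in Y':\langle y,u\rangle=s\}.$$

If these sets are not nonempty for exactly the same values of $s$, the step contributes nothing. Otherwise, it contributes exactly

$$\{g\in\Gamma:gu_{j+1}=u\}\ \cap\ \bigcap_sB_{j+1}(Y_s,H+\mathbb Ru,Y'_s). \tag{11}$$

Indeed, when $gu_{j+1}=u$, the condition $gH_j=H$ is equivalent to $gH_{j+1}=H+\mathbb Ru$. The condition $gY=Y'$ is then equivalent to $gY_s=Y'_s$ for all $s$.

Compute eqn. (11) by repeated use of Lemma 4.1 with $t=t'=0$, and merge the contributions. For a fixed $j$ and a fixed step, there are at most $N$ pairs $(Y,s)$ and at most $N$ slices $Y'$. The total number of intersections is therefore $2^{O(n)}N^2$. The answer is $g_0B_0(D_1,0,D)$.

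Suppose this coset is nonempty. If $d=n$, it contains a rotation exactly when its representative has determinant $1$ or one of its generators has determinant $-1$. In the second case, multiply the representative by that generator if necessary.

If $d<n$, extend any solution by $d$ successive reflections at most, sending the basis vectors of $L$ to their images. Correct the determinant, if necessary, by a reflection that fixes $D_2$ pointwise. These reflections are rational and increase bit lengths by a factor of at most $2^{O(n)}$. □

## 5 Further results

The running times are exponential only in the rank, so Theorem 4.2 also applies to lattices given by Gram matrices. Diagonalize a positive definite rational form over $\mathbb Q$. Each diagonal entry $p/q=pq/q^2$ is a sum of $O(1+\log pq)$ rational squares, which can be read from the binary expansion of $pq$. This embeds the lattice in a rational space of polynomial dimension. Hence equivalence of positive definite quadratic forms under $\mathrm{GL}_n(\mathbb Z)$ is decidable in time $2^{O(n)}\mathrm{poly}$.

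Registration under arbitrary invertible linear maps follows as well. Suppose $D_1$ and $D_2$ span $\mathbb R^n$, and put $Q_i=\big(\sum_{x\in D_i}xx^T\big)^{-1}$. Every linear map with $AD_1=D_2$ satisfies $A^TQ_2A=Q_1$. Embedding the two forms as above and applying the algorithm of Theorem 4.3 finds the coset of all such maps in time $2^{O(n)}\mathrm{poly}$.

Theorem 4.3 contains Luks's single-exponential bound for hypergraph isomorphism [14] as a special case. Represent a hypergraph on $n$ vertices by the indicator vectors of its edges, together with the vectors $(n+1)e_1,\dots,(n+1)e_n$. An orthogonal map between two such clouds must permute these longest vectors, so it is a hypergraph isomorphism.

Finally, the size of the family in Theorem 3.4 is optimal up to the constant in the exponent. Take $L=\mathbb Z^n$ and any subspace $H$ of dimension $\lfloor n/2\rfloor$. Join distinct coordinates $i,j$ when $(P_H)_{ij}\ne0$, and let $m$ be the number of connected components of this graph.

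* If $m\le0.9n$, sign changes produce $2^{n-m}\ge2^{0.1n}$ distinct images of $H$.
* If $m>0.9n$, at least $0.8n$ coordinates are isolated. Each corresponding $e_i$ lies in $H$ or in $H^\perp$. The number of coordinate vectors in $H$ is then between $0.3n-1$ and $n/2$, so permutations produce $2^{\Omega(n)}$ distinct images.

Thus every $\mathrm{Aut}(\mathbb Z^n)$-invariant family containing a complete flag has $2^{\Omega(n)}$ members.

## 6 Conclusion

This paper showed that the rotation between two rational point-clouds can be learned without correspondences in time single-exponential in the dimension, and that the same holds for lattice isomorphism. The improvement from $n^{O(n)}$ to $2^{O(n)}$ comes from replacing lists of bases by a small invariant family of subspaces. The constant in the exponent is large, and no practical speed-up is claimed. The construction relies on the separation of shortest lattice vectors in eqn. (5), so the corresponding bound for arbitrary real coordinates remains to be settled.

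## References

[1] H. Alt, K. Mehlhorn, H. Wagener, and E. Welzl. Congruence, similarity, and symmetries of geometric objects. *Discrete Comput. Geom.*, 3:237–256, 1988.

[2] R. Arora and W. A. Sethares. An efficient and stable algorithm for learning rotations. In *ICPR*, 2010.

[3] V. Arvind and G. Rattan. The parameterized complexity of geometric graph isomorphism. *Algorithmica*, 75(2), 2016.

[4] L. Babai. Graph isomorphism in quasipolynomial time. In *STOC*, 2016.

[5] H. Bennett, A. Ganju, P. Peetathawatchai, and N. Stephens-Davidowitz. Just how hard are rotations of $\mathbb Z^n$? Algorithms and cryptography with the simplest lattice. In *EUROCRYPT*, 2023.

[6] P. Besl and N. McKay. A method for registration of 3-D shapes. *IEEE Trans. PAMI*, 14:239–256, 1992.

[7] P. Brass and C. Knauer. Testing the congruence of $d$-dimensional point sets. *Int. J. Comput. Geom. Appl.*, 12, 2002.

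[8] L. Ducas and W. van Woerden. On the lattice isomorphism problem, quadratic forms, remarkable lattices, and cryptography. In *EUROCRYPT*, 2022.

[9] S. Evdokimov and I. Ponomarenko. On the geometric graph isomorphism problem. *J. Pure Appl. Algebra*, 117–118, 1997.

[10] I. Haviv and O. Regev. On the lattice isomorphism problem. In *SODA*, 2014.

[11] G. A. Kabatiansky and V. I. Levenshtein. On bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 14(1), 1978.

[12] R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.*, 8(4), 1979.

[13] H. Kim and G. Rote. Congruence testing of point sets in 4-space. In *SoCG*, 2016. Full version: arXiv:1603.07269.

[14] E. M. Luks. Hypergraph isomorphism and structural equivalence of Boolean functions. In *STOC*, 1999.

[15] D. Micciancio and P. Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. *SIAM J. Comput.*, 42(3), 2013.

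[16] W. Plesken and B. Souvignier. Computing isometries of lattices. *J. Symbolic Comput.*, 24, 1997.

[17] P. Schönemann. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, 31, 1966.

[18] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[19] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 20(3), 1974.
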